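# Backward Reachable Trees with Maximum Coverage up to a Safety Margin for Controllable Linear Gaussian Systems among Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multi-query motion planning for linear Gaussian systems under affine feedback and half-space chance constraints. The maximal coverage theorem of Rose, Aggarwal, Jewison and How excludes process noise and state constraints, and compares only trees with rotation-invariant nodes. We allow arbitrary Gaussian process noise, a free space made of $L$ polytopes, and competing trees with arbitrary nodes.

Suppose that the polytopes are bounded and that the unconstrained, noise-free system can be driven to the origin in $\nu$ steps. For each hop length $N\ge\nu$, we construct a tree with at most $L^N+1$ nodes. It covers every Gaussian distribution that can reach the goal with safety margin $\delta=\Gamma/(N-\nu+1)$, in any number of steps and with no delay in arrival. The constant $\Gamma$ is determined by a deadbeat response, the polytopes and the norm measuring the margin. For $L\ge4$, we give scenes of growing dimension with $\nu=1$ in which every tree with this hop length and coverage needs $\Omega((L-2)^{N-10})$ nodes. We also give noisy scenes in which rotation-invariant nodes add no coverage to the root.

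## I. Introduction

A multi-query planner stores a tree of feedback controllers that lead to a goal, and answers each query by solving a short steering problem into the tree. Its value depends on how many feasible queries it answers and how many nodes it stores. This paper studies that tradeoff for linear Gaussian systems.

For deterministic systems, LQR-trees [5] cover the state space with funnels. Grid methods [6] guarantee success whenever a plan with a safety margin exists, but the grid is exponential in the dimension. Graphs of convex sets [7], [8] treat a union of convex regions directly, although dynamics can force a plan to revisit regions many times.

For chance-constrained systems, Aggarwal and How introduced maximum-coverage backward reachable trees (BRTs) with MAXCOVAR [2] and MAXELLIPSOID [3]. Rose, Aggarwal, Jewison and How [1] proposed MAX-COV-BALL, whose nodes couple the mean and covariance. Their maximum coverage theorem [1, Thm. IV.1] assumes zero process noise and no state constraints. It compares procedures whose nodes are invariant under rotations of the covariance. With noise and state constraints, their guarantees are relative to [2] and [3].

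The closest later result is PRISM, by Rose, Jewison and How [4], which shrinks the covariance to an isotropic level and then plans the mean among inflated obstacles. For controllable systems, PRISM is complete under the following assumptions: the start and goal means are stationary, their covariances satisfy suitable bounds, and the free space stays connected after inflation. We need none of these assumptions. In exchange, we require a safety margin and fix the goal in advance.

Our starting point is that a controllable system forgets where it started. Suppose two trajectories visit the same sequence of $N$ convex regions, each with a margin of order $1/N$. Then the initial distribution of the first can be steered safely to the final mean of the second, with no larger covariance. One node per sequence of regions therefore suffices, and means and covariances need not be discretized.

Several ingredients come from earlier work. The convex form of chance-constrained steering, and its use in a union of polytopes, appear in [9], [10]. The reduction to memoryless feedback is from Kumagai and Oguri [11]. Finite windows of symbols index the $l$-complete approximations of Moor and Raisch [12], which over-approximate a system's behavior. Our averaging over switching times is analogous to the shifting technique of Hochbaum and Maass [13].

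The contributions are:

- We give an algorithm, MAX-COV-ROUTE, for null-controllable systems and bounded regions. Under any process noise, its tree has at most $L^N+1$ nodes and covers every query that is feasible with margin $\Gamma/(N-\nu+1)$, at every horizon (Theorem IV.1).
- We show that the nodes of [1] cannot achieve this in general (Theorem IV.2). For $L\ge4$ and growing dimension, we prove a nearly matching lower bound on tree size for nodes of any shape (Theorem IV.3).
- We observe that implicit nodes with query-dependent policies give exact maximal coverage at each finite horizon. For a null-controllable system in one bounded region, with a goal distribution that can be held with positive margin, $O(\log(1/\delta))$ such nodes cover all queries of margin $\delta$ (Theorem V.1).

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

Write $[L]=\{1,\dots,L\}$. A *belief* $b=(\mu,\Sigma)$ is the Gaussian distribution $\mathcal N(\mu,\Sigma)$, where $\Sigma\succeq0$ may be singular. Fix $\epsilon\in(0,1/2)$ and let $\kappa=\Phi^{-1}(1-\epsilon)>0$, where $\Phi$ is the standard normal distribution function. For a square-integrable random vector $z$, define
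$$\psi_z(a)=a^\top\mathbb E z+\kappa\sqrt{a^\top\operatorname{Cov}(z)\,a}.$$
This is the support function of the ellipsoid
$$\mathcal E(z)=\{\mathbb Ez+\kappa\operatorname{Cov}(z)^{1/2}\xi:\|\xi\|_2\le1\}.$$
For Gaussian $z$, we have $\mathbb P(a^\top z\le c)\ge1-\epsilon$ if and only if $\psi_z(a)\le c$. Since standard deviation is a seminorm,
$$\psi_{z+z'}\le\psi_z+\psi_{z'},\qquad \psi_{\lambda z}=\lambda\psi_z,\qquad \psi_{Hz}(a)=\psi_z(H^\top a)\tag{1}$$
for all $\lambda\ge0$ and matrices $H$, whatever the dependence between $z$ and $z'$.

### B. Ambiguity Sets of Distributions

An *ambiguity set* is a set of beliefs. We call it *lower* if, whenever it contains $(\mu,\Sigma)$, it contains all of
$$\mathcal P^{\preceq}(\mu,\Sigma)=\{(\mu,\Sigma'):0\preceq\Sigma'\preceq\Sigma\}.$$
The goal $\mathcal G$ is a lower set for which the condition $(\mu,SS^\top)\in\mathcal G$ is expressed by linear matrix inequalities in $\mu$, the rectangular matrix $S$, and possibly auxiliary variables. Examples are $\mathcal P^\preceq(\mu,\Sigma)$ and the ball-shaped sets of [1],
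$$\mathcal P^{\rm BALL}(\hat\mu,r)=\{(\mu,\Sigma):\|\mu-\hat\mu\|_2+\kappa\sqrt{\lambda_{\max}(\Sigma)}\le r\}.$$

An ambiguity set is *rotation-invariant* if it is closed under $(\mu,\Sigma)\mapsto(\mu,Q\Sigma Q^\top)$ for all $Q\in\mathrm{SO}(n)$. The nodes of both algorithms in [1] have this property. So do its comparison class ANY and the MAXCOVAR and MAXELLIPSOID nodes described there.

### C. Problem

The dynamics and policies are
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\tag{2}$$
$$u_k=\bar u_k+K_k(x_k-\bar x_k).\tag{3}$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and the $w_k$ are i.i.d. $\mathcal N(0,I_n)$, independent of $x_0$. The matrix $D$ is arbitrary. The free space is a union of nonempty closed polyhedra $\mathcal X_1,\dots,\mathcal X_L$, called *regions*, and the input set $\mathcal U$ is a closed polyhedron. The coverage analysis in [1] uses the case $L=1$.

Put $z_k=(x_k,u_k)$ and $\mathcal Z_i=\mathcal X_i\times\mathcal U$. Fix any norm $\|\cdot\|$ on $\mathbb R^{n+m}$, with dual norm $\|\cdot\|_*$. For $\delta\ge0$, we call $z$ *$\delta$-safe in region $i$* if
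$$\psi_z(a)+\delta\|a\|_*\le c\quad\text{for every inequality }a^\top z\le c\text{ defining }\mathcal Z_i.\tag{4}$$
Equivalently, the closed $\delta$-neighborhood of $\mathcal E(z)$ lies in $\mathcal Z_i$. For $\delta=0$ these are the half-space chance constraints used in [1]–[4].

A *route* is a word $\alpha=\alpha_0\cdots\alpha_{t-1}\in[L]^t$, of length $|\alpha|=t\ge0$. We write
$$b\xrightarrow{\alpha,\delta}\mathcal P$$
if some policy (3), started from $b$, makes $z_k$ $\delta$-safe in region $\alpha_k$ for every $k<t$ and puts the law of $x_t$ in $\mathcal P$. Constraints on the final state can be included in $\mathcal G$.

**Definition II.1 (BRT).** A *BRT with hop length $N$* is a finite tree of ambiguity sets with root $\mathcal G$. Every other node $v$ has a duration in $\{1,\dots,N\}$. Each belief in $v$ can be steered to the parent of $v$, with margin $0$, along a route of that length. We write $\tau(v)$ for the total duration from $v$ to the root. The tree is *robust* if every edge has one route and one policy that work for all beliefs in the child node.

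**Problem II.1.** Given $\delta>0$, build a small BRT that supplies a safe plan for every belief that can reach $\mathcal G$ with margin $\delta$.

Section III gives the construction, and Section IV states its guarantees and the lower bounds. Section V treats exact coverage and convex scenes. All proofs are in the Appendix.

## III. MAX-COV-ROUTE: Constructing a BRT of Route-Indexed Ambiguity Sets of Distributions

A *trajectory* is any square-integrable process that satisfies (2) with $w_k$ independent of $z_k$. The next lemma replaces a trajectory by a policy of the form (3). It is the regression construction of [11], and we include its short proof.

**Lemma III.1.** *Consider a trajectory of length $t$ with state moments $(\mu_k,\Sigma_k)$. In (3), take*
$$\bar x_k=\mu_k,\qquad \bar u_k=\mathbb Eu_k,\qquad K_k=\operatorname{Cov}(u_k,x_k)\Sigma_k^\dagger .$$
*From any belief in $\mathcal P^\preceq(\mu_0,\Sigma_0)$, this policy produces pairs $\hat z_k$ with $\mathbb E\hat z_k=\mathbb Ez_k$ and $\operatorname{Cov}(\hat z_k)\preceq\operatorname{Cov}(z_k)$. Its final belief lies in $\mathcal P^\preceq(\mu_t,\Sigma_t)$.*

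This replacement preserves (4) and arrival in any lower set. Affine controllers with memory or added Gaussian randomization therefore solve no more queries than (3). The lemma also lets us optimize over responses to the noise, as in [9], without linearizing a square root.

**Problem III.1.** Given a route $\omega$ of length $t$, margins $\delta_k$, and a target $v$ that is either $\mathcal G$ or a set $\mathcal P^\preceq(\cdot)$, find vectors $\mu_k,\bar u_k$ and matrices $X_k\in\mathbb R^{n\times n(k+1)}$, $U_k\in\mathbb R^{m\times n(k+1)}$ such that
$$
\begin{aligned}
&\mu_{k+1}=A\mu_k+B\bar u_k,\qquad X_{k+1}=\begin{bmatrix}AX_k+BU_k& D\end{bmatrix},\\
&a^\top\begin{bmatrix}\mu_k\\ \bar u_k\end{bmatrix}+\kappa\left\|\begin{bmatrix}X_k\\U_k\end{bmatrix}^\top a\right\|_2+\delta_k\|a\|_*\le c,\\
&(\mu_t,X_tX_t^\top)\in v,
\end{aligned}
$$
for all $k<t$ and all inequalities $(a,c)$ defining $\mathcal Z_{\omega_k}$.

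This is a semidefinite feasibility problem of size polynomial in $t$, the dimensions and the constraint descriptions. We assume that such problems are solved exactly, and use two instances.

- CONNECT$(b,\beta,v)$ takes $\omega=\beta$, zero margins, and $(\mu_0,X_0)=(\mu,\Sigma^{1/2})$, where $b=(\mu,\Sigma)$.
- EXPAND$(\alpha,\beta,v)$, for $\alpha\in[L]^N$, takes $\omega=\alpha\beta$ and leaves $(\mu_0,X_0)$ free. Its margins are $\delta$ for $k<N$ and zero afterwards. It returns the *anchor* $(\mu_N,X_NX_N^\top)$.

Define the set of possible exits from a route by
$$\operatorname{Out}(\alpha)=\{b':\ b\xrightarrow{\alpha,\delta}\mathcal P^\preceq(b')\text{ for some belief }b\}.$$

**Lemma III.2.** *CONNECT$(b,\beta,v)$ is feasible if and only if $b\xrightarrow{\beta,0}v$. EXPAND$(\alpha,\beta,v)$ is feasible if and only if $b'\xrightarrow{\beta,0}v$ for some $b'\in\operatorname{Out}(\alpha)$. Any anchor $b_\alpha$ that it returns lies in $\operatorname{Out}(\alpha)$, and a single policy steers all of $\mathcal P^\preceq(b_\alpha)$ safely along $\beta$ to $v$.*

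The algorithm keeps a queue of *entries* $(\beta,v)$, each consisting of a route and a node. The *key* of an entry is $|\beta|+\tau(v)$.

**Algorithm 1: Constructing a BRT with MAX-COV-ROUTE**

*Input:* the scene, $N$, $\delta$. *Output:* $\mathcal T_{\rm ROUTE}$.

1. Start with the root $\mathcal G$. Mark all routes in $[L]^N$ as unserved. Queue $(\beta,\mathcal G)$ for every route with $1\le|\beta|\le N$.
2. Remove an entry $(\beta,v)$ of least key from the queue.
3. For each unserved $\alpha$, solve EXPAND$(\alpha,\beta,v)$. If it returns an anchor $b_\alpha$:
   - add $v_\alpha=\mathcal P^\preceq(b_\alpha)$ as a child of $v$, with route $\beta$ and the policy of Lemma III.2;
   - mark $\alpha$ as served and queue $(\alpha,v_\alpha)$.
4. If the queue is nonempty, return to Step 2.

To answer a query $b\notin\mathcal G$, try CONNECT$(b,\beta,v)$ on all entries ever queued, in order of key. After the first connection, the plan uses only stored policies.

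## IV. Proof of Maximal Coverage of MAX-COV-ROUTE up to a Margin

**Definition IV.1 (Backward reachable set and coverage).** For an integer $T\ge0$, let
$$\mathrm{BRS}^\delta_T=\{b:\ b\xrightarrow{\omega,\delta}\mathcal G\text{ for some route with }|\omega|\le T\}.$$
For a BRT $\mathcal T$ with hop length $N$, let
$$\mathrm{Cover}_T(\mathcal T)=\{b:\ b\xrightarrow{\beta,0}v\text{ for some }v\in\mathcal T\text{ and }\beta\text{ with }|\beta|\le N,\ |\beta|+\tau(v)\le T\}.$$
The subscript $\infty$ denotes the union over $T$.

Concatenating policies shows that every BRT satisfies
$$\mathrm{Cover}_T(\mathcal T)\subseteq\mathrm{BRS}^0_T.\tag{5}$$

The $h$-BRS of a tree in [1, Def. IV.2] includes the entire $hN$-step backward reachable set of the root. When the edges are valid it equals that set, so it does not distinguish trees with the same root. We count only queries that join the tree in one hop, as in the query procedure of [2]. We compare this coverage with $\mathrm{BRS}^\delta_T$, which bounds both notions for any competitor that keeps margin $\delta$.

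**Condition IV.1.** The regions $\mathcal X_i$ are bounded. There are an integer $\nu\ge1$ and matrices $E_j\in\mathbb R^{n\times n}$, $F_j\in\mathbb R^{m\times n}$ with
$$E_0=I,\qquad E_{j+1}=AE_j+BF_j\quad(0\le j<\nu),\qquad E_\nu=0.\tag{6}$$

Such a *deadbeat response* exists exactly when $(A,B)$ is null-controllable. In particular, it exists with $\nu\le n$ for every controllable system. Given one, set
$$G_j=\begin{bmatrix}E_j\\F_j\end{bmatrix},\qquad \gamma_j=\max_{i\in[L]}\ \max_{y,y'\in\mathcal X_i}\|G_j(y-y')\|,\qquad \Gamma=\sum_{j=0}^{\nu-1}\gamma_j .$$
For example, if $A=B=I$ and the norm is $\ell_\infty$, we may take $\nu=1$. Then $\Gamma$ is the largest diameter of a region.

**Theorem IV.1 (Maximum coverage up to a margin).** *Assume Condition IV.1. Let $N\ge\nu$ and $\delta\ge\Gamma/(N-\nu+1)$. For every noise matrix $D$, Algorithm 1 returns a robust BRT with at most $L^N+1$ nodes such that*
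$$\mathrm{BRS}^\delta_T\ \subseteq\ \mathrm{Cover}_T(\mathcal T_{\rm ROUTE})\ \subseteq\ \mathrm{BRS}^0_T\qquad\text{for all }T\le\infty .$$
*The construction solves at most $(N+1)L^{2N}$ instances of Problem III.1, each of horizon at most $2N$. A query solves at most $(N+1)L^N$ instances, each of horizon at most $N$.*

The tree thus answers every query that any other tree answers with margin $\delta$, and it arrives no later. The other tree may have any size, hop length and node shape. For a prescribed $\delta>0$, the choice $N=\nu+\lfloor\Gamma/\delta\rfloor$ gives at most
$$L^{\nu+\Gamma/\delta}+1$$
nodes. The dimension enters this bound only through $L$, $\nu$ and $\Gamma$. The noise, goal and horizon do not enter at all.

Theorem IV.1 rests on the following lemma, which explains why one anchor can stand in for all of $\operatorname{Out}(\alpha)$. Uniform weights suffice here. General weights are used in Section V.

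**Lemma IV.1 (Blending).** *Assume Condition IV.1. Let $|\alpha|=M\ge\nu$ and $\delta,\delta'\ge0$. Suppose that some policy started from $b$ follows $\alpha$ with margin $\delta$, and that $b'\xrightarrow{\alpha,\delta'}\mathcal P$ for some belief $b'$ and lower set $\mathcal P$.*

*Let $\lambda_0,\dots,\lambda_{M-\nu}\ge0$ sum to one, put $\lambda_s=0$ for larger $s$, and let $\theta_k=\sum_{s\le k}\lambda_s$. If*
$$\Gamma\max_{s\le k}\lambda_s\le(1-\theta_k)\delta+\theta_k\delta'\qquad(0\le k<M),\tag{7}$$
*then $b\xrightarrow{\alpha,0}\mathcal P$. In particular, the conclusion holds when $\delta=\delta'\ge\Gamma/(M-\nu+1)$.*

The next result shows that a different kind of node is necessary once noise and state constraints are both present.

**Theorem IV.2 (Dominance over rotation-invariant nodes).** *Let $N\ge16$ and $4(L-1)>3N+1$. There is a planar scene with $L$ regions and a ball-shaped goal, satisfying Condition IV.1 with $\nu=1$ and $\Gamma=8$, with the following property. Every BRT $\mathcal T$ with hop length $N$ and rotation-invariant nodes satisfies*
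$$\mathrm{Cover}_\infty(\mathcal T)=\mathrm{BRS}^0_N\subsetneq\mathrm{Cover}_\infty(\mathcal T_{\rm ROUTE}),$$
*where Algorithm 1 is run with $\delta=8/N$.*

In this scene, any number of rotation-invariant nodes cover only what the root covers alone.

The exponential size in Theorem IV.1 cannot be avoided in the worst case, whatever nodes are used.

**Theorem IV.3 (Lower bound on tree size).** *Let $L\ge4$ and $M\ge11$ be integers. There is a scene of dimension $L(M-8)$ with $L$ regions, nonsingular $A$ and $D$, and a ball-shaped goal, satisfying Condition IV.1 with $\nu=1$, with the following property. For $\delta=\Gamma/M$, every BRT $\mathcal T$ of any hop length $N$ with $\mathrm{BRS}^\delta_\infty\subseteq\mathrm{Cover}_\infty(\mathcal T)$ has at least*
$$\frac{M-9}{N}\left((L-2)^{M-10}-1\right)$$
*nodes. The tree need not be robust.*

Consequently, for $\nu=1$, $L\ge4$ and $N=\Gamma/\delta\ge11$, the worst-case minimum number of nodes lies between
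$$\tfrac{2}{11}\left((L-2)^{\Gamma/\delta-10}-1\right)\qquad\text{and}\qquad L^{\Gamma/\delta}+1 .$$
In particular, no bound $O(L^{c\Gamma/\delta})$ with $c<1$ holds for all $L$.

## V. MAX-COV-EXACT: Constructing a BRT of Implicit Ambiguity Sets of Distributions

At a finite horizon, the margin and Condition IV.1 can both be dropped if the whole policy may depend on the query. For $h\ge1$, let $\mathcal T_h$ have the node
$$v_\omega=\{b:\ b\xrightarrow{\omega,0}\mathcal G\}$$
for each route with $|\omega|\in\{0,N,\dots,(h-1)N\}$. The parent of a non-root node is obtained by deleting the first $N$ symbols of its route. Connection to $v_\omega$ along $\beta$ is decided by CONNECT$(b,\beta\omega,\mathcal G)$, a program that grows with $h$. When $L=1$, the tree is a path with $h$ nodes.

**Theorem V.1 (Exact coverage and convex scenes).** *Let $N,h\ge1$.*

*(a) In every scene, for every BRT $\mathcal T$ and every $T\le hN$,*
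$$\mathrm{Cover}_T(\mathcal T_h)=\mathrm{BRS}^0_T\supseteq\mathrm{Cover}_T(\mathcal T).$$

*(b) Assume $L=1$ and Condition IV.1. Suppose that some $b^*\in\mathcal G$ can be steered into $\mathcal P^\preceq(b^*)$ in one step with margin $\delta_0>0$. If $0<\delta\le\delta_0/2$ and*
$$hN\ge\nu+\left(1+\frac{2\Gamma}{\delta_0}\right)\ln\frac{\delta_0}{\delta},$$
*then $\mathrm{BRS}^\delta_\infty\subseteq\mathrm{Cover}_{hN}(\mathcal T_h)$.*

Part (a) is immediate, and the convexity of its queries comes from [9], [11]. Part (b) is a chance-constrained counterpart of the exponential convergence of backward reachable sets, proved by Cwikel and Gutman [14] without disturbances and by Liu and Ozay [15] for bounded disturbances.

**Remark V.1.** Even under the assumptions of part (b), a finite tree need not be able to cover $\mathrm{BRS}^0_\infty$. There is a scalar scene in which covering $\mathrm{BRS}^\delta_\infty$ requires at least $N^{-1}\log_2(1/(4\delta))$ nodes, for every $0<\delta<1/4$.

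## VI. Results and Conclusion

For null-controllable systems in a union of bounded polytopes, a finite robust tree achieves maximal coverage at all horizons, under any process noise, up to a margin of order $1/N$. For $\nu=1$ and large $L$, the exponent in its size is asymptotically optimal in the worst case.

These results are theoretical, and we report no experiments. Enumerating all routes is impractical when $\Gamma/\delta$ is large. The lower bound uses growing dimension, so it does not determine the best size in a fixed dimension.

## Appendix

**Proof of Lemma III.1.** Let $r_k=u_k-\bar u_k-K_k(x_k-\mu_k)$. Since $\ker\Sigma_k\subseteq\ker\operatorname{Cov}(u_k,x_k)$,
$$\operatorname{Cov}(r_k,x_k)=\operatorname{Cov}(u_k,x_k)(I-\Sigma_k^\dagger\Sigma_k)=0.$$
With $H_k=\begin{bmatrix}I\\K_k\end{bmatrix}$, this gives $\operatorname{Cov}(z_k)\succeq H_k\Sigma_kH_k^\top$.

The means of the two processes agree by induction. Suppose that the new state covariance satisfies $\hat\Sigma_k\preceq\Sigma_k$, as it does for $k=0$. Then $\operatorname{Cov}(\hat z_k)=H_k\hat\Sigma_kH_k^\top\preceq\operatorname{Cov}(z_k)$. By independence of $w_k$,
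$$\Sigma_{k+1}-\hat\Sigma_{k+1}=[A\ \ B]\big(\operatorname{Cov}(z_k)-\operatorname{Cov}(\hat z_k)\big)[A\ \ B]^\top\succeq0.$$
This completes the induction. ∎

**Proof of Lemma III.2.** A policy that meets the required margins and target gives a solution of Problem III.1. Take its state and input means, $X_0=\Sigma_0^{1/2}$, and $U_k=K_kX_k$.

Conversely, take a solution. Let $\xi\sim\mathcal N(0,I_n)$ be independent of the noise, and put $\zeta_k=(\xi,w_0,\dots,w_{k-1})$. Then
$$x_k=\mu_k+X_k\zeta_k,\qquad u_k=\bar u_k+U_k\zeta_k$$
is a trajectory that meets the margins and target. Lemma III.1 converts it to a policy. This proves the claim for CONNECT.

For a solution of EXPAND, apply Lemma III.1 separately to the first $N$ steps and to the remaining steps. The first application gives $b_\alpha\in\operatorname{Out}(\alpha)$. The second gives one policy that steers all of $\mathcal P^\preceq(b_\alpha)$ along $\beta$ into the lower set $v$.

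Finally, let $b'\in\operatorname{Out}(\alpha)$ satisfy $b'\xrightarrow{\beta,0}v$. By Lemma III.1, one policy steers all of $\mathcal P^\preceq(b')$ along $\beta$ to $v$. Append it to the policy that witnesses $b'\in\operatorname{Out}(\alpha)$. The result gives a solution of EXPAND. ∎

**Proof of Lemma IV.1.** Let $z_k=(x_k,u_k)$ and $z'_k=(x'_k,u'_k)$ be the two closed-loop trajectories. Realize them with the *same* noise sequence, and with $x_0$, $x_0'$ and that sequence mutually independent. Put $d_s=x_s-x_s'$. Set $G_j=0$ and $\gamma_j=0$ for $j\ge\nu$.

*Switching at one time.* For $0\le s\le M-\nu$, define
$$z_k^{[s]}=\begin{cases}z_k,&k<s,\\ z'_k+G_{k-s}d_s,&k\ge s,\end{cases}$$
using only the state component at $k=M$. Since $E_0=I$, we have $x^{[s]}_s=x_s$. Hence (2) holds for $k<s$, and $x_0^{[s]}=x_0$. For $k\ge s$, (2) follows from (6). Since $M-s\ge\nu$, we also have $x_M^{[s]}=x'_M$.

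*Averaging the switches.* Let $\tilde z=\sum_s\lambda_sz^{[s]}$, a weighted sum of random vectors. The weights sum to one, so $\tilde z$ satisfies (2), starts at $x_0$ and ends at $x'_M$. Moreover,
$$\tilde z_k=(1-\theta_k)z_k+\theta_kz'_k+\sum_{s\le k}\lambda_sG_{k-s}d_s.\tag{8}$$
This depends only on $x_0,x_0',w_0,\dots,w_{k-1}$, so it is independent of $w_k$. Thus $\tilde z$ is a trajectory.

*Safety.* For $s<M$, both $\mathcal E(x_s)$ and $\mathcal E(x_s')$ lie in $\mathcal X_{\alpha_s}$. By (1), for every $a$ and $j$,
$$\psi_{G_jd_s}(a)\le\psi_{x_s}(G_j^\top a)+\psi_{x'_s}(-G_j^\top a)\le\max_{y,y'\in\mathcal X_{\alpha_s}}a^\top G_j(y-y')\le\gamma_j\|a\|_* .$$
Now let $k<M$, and let $(a,c)$ be a defining inequality of $\mathcal Z_{\alpha_k}$. Applying (1) and (4) to (8) gives
$$\psi_{\tilde z_k}(a)\le c-\Big((1-\theta_k)\delta+\theta_k\delta'-\sum_{s\le k}\lambda_s\gamma_{k-s}\Big)\|a\|_* .$$
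The sum is at most $\Gamma\max_{s\le k}\lambda_s$, so (7) gives $\psi_{\tilde z_k}(a)\le c$.

Hence $\tilde z$ follows $\alpha$ safely from $b$, and its final law lies in $\mathcal P$. Since $\mathcal P$ is lower, Lemma III.1 supplies the required policy. The last claim follows by taking $\lambda_s=1/(M-\nu+1)$ for $0\le s\le M-\nu$. ∎

**Proof of Remark V.1.** Take $A=2$, $B=1$, $D=0$, $\mathcal X_1=[-2,2]$, $\mathcal U=[-1,1]$, $\mathcal G=\mathcal P^{\rm BALL}(0,1/2)$, and the $\ell_\infty$ norm. The point mass at $0$ can be held with margin $1$.

Start from the point mass at $1-2\delta$. The open-loop inputs $u_k=-\min(1-\delta,2\mu_k)$ keep margin $\delta$. They double the distance from $1-\delta$ at each step until the step at which the state becomes $0$. So this belief lies in $\mathrm{BRS}^\delta_\infty$.

Every safe plan satisfies $1-\mu_{k+1}\le2(1-\mu_k)$. Arrival at time $T$ requires $1-\mu_T\ge1/2$, so $2^T\ge1/(4\delta)$. A tree with $V$ nodes supplies only plans of length at most $VN$, which gives the bound. Letting $\delta\to0$ gives the first claim. ∎

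**Proof of Theorem IV.1.** Each route in $[L]^N$ is served at most once, so there are at most $L^N+1$ nodes. The number of entries is at most
$$L^N+\sum_{t=1}^NL^t\le(N+1)L^N.$$
Each entry causes at most $L^N$ calls to EXPAND. This proves termination and the stated counts. The tree is a robust BRT by Lemma III.2, and (5) gives the second inclusion.

A new entry has key equal to the current key plus $N$. Entries are therefore processed in nondecreasing order of key. Also, $\tau(v_\alpha)$ equals the key of the entry that created $v_\alpha$.

Beliefs in $\mathcal G$ are covered at time $0$. For the rest of the first inclusion, we prove the following claim by strong induction on $t\ge1$.

*Claim.* If $b\xrightarrow{\omega,\delta}\mathcal G$ and $|\omega|=t$, then $b\xrightarrow{\beta,0}v$ for some entry $(\beta,v)$ of key at most $t$.

If $t\le N$, use the entry $(\omega,\mathcal G)$. Otherwise, write $\omega=\alpha\omega'$ with $|\alpha|=N$. Let $b'$ be the belief after the first $N$ steps of the given plan. Then $b'\in\operatorname{Out}(\alpha)$ and $b'\xrightarrow{\omega',\delta}\mathcal G$. By induction, $b'\xrightarrow{\beta,0}v$ for an entry $(\beta,v)$ of key at most $t-N$.

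By Lemma III.2, EXPAND$(\alpha,\beta,v)$ is feasible. So $\alpha$ is served when this entry is processed, unless it was served earlier. In both cases $\tau(v_\alpha)\le t-N$.

The anchor $b_\alpha$ may be far from $b'$, but it lies in $\operatorname{Out}(\alpha)$. Hence some belief reaches $v_\alpha=\mathcal P^\preceq(b_\alpha)$ along $\alpha$ with margin $\delta$. The given plan from $b$ also follows $\alpha$ with margin $\delta$. Lemma IV.1 yields $b\xrightarrow{\alpha,0}v_\alpha$. The entry $(\alpha,v_\alpha)$ has key $N+\tau(v_\alpha)\le t$, which proves the claim. ∎

**Proof of Theorem IV.2.** Use the $\ell_\infty$ norm, and take
$$A=B=I_2,\qquad D=\kappa^{-1}\operatorname{diag}(1,\tfrac14),\qquad \mathcal G=\mathcal P^{\rm BALL}(0,1),$$
$$\mathcal X_i=[4i-8,4i]\times[-\tfrac34,\tfrac34],\qquad \mathcal U=[-3,3]^2 .$$
With $F_0=-I$, we have $\nu=1$ and $\Gamma=8$.

Let $(\mu,\Sigma)$ belong to a rotation-invariant non-root node. Every rotation of this belief satisfies the state constraints at the first step of the outgoing edge. Rotating a leading eigenvector onto the second axis gives $\kappa\sqrt{\lambda_{\max}(\Sigma)}\le3/4$.

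After one or more steps, however, the covariance dominates $DD^\top$, so $\kappa\sqrt{\lambda_{\max}}\ge1$. No maneuver of positive length can therefore end in a non-root node. A covered belief either connects directly to the root or already lies in a child of the root. Thus $\mathrm{Cover}_\infty(\mathcal T)\subseteq\mathrm{BRS}^0_N$. Every tree covers $\mathrm{BRS}^0_N$ through its root, so equality holds.

Now let $b=((4(L-1),0),DD^\top)$. The first coordinate of the mean moves by at most $3$ per step, so $b\notin\mathrm{BRS}^0_N$. Use $K_k=-I$ and move the mean to the origin in unit steps. The covariance stays equal to $DD^\top$, so the plan ends in $\mathcal G$.

At each step the mean is within $2$ of the center of some region. Also $\mathcal E(x_k)\subseteq\mu_k+[-1,1]\times[-\frac14,\frac14]$ and $\mathcal E(u_k)\subseteq[-2,2]^2$. The plan thus has margin $1/2\ge8/N$. By Theorem IV.1, $\mathcal T_{\rm ROUTE}$ covers $b$. ∎

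**Proof of Theorem IV.3.** We build a scene in which the route is forced to run a counter. Put
$$p=M-9\ge2,\qquad q=L-2\ge2,\qquad \rho=\frac1{p+6}.$$

*The counter.* Label the regions by $\mathcal S=\{0,1,\dots,q\}\cup\{\#\}$. The symbol $q$ means "digit $0$ with a carry", and $\#$ is a separator. Define
$$f(i,i')=\begin{cases}\#,&i'=\#,\\ (i'\bmod q)+\mathbf 1[\,i\in\{q,\#\}\,],&i'\neq\#.\end{cases}$$
Set $(s_{-p},\dots,s_{-1})=(\#,0,\dots,0)$ and $s_k=f(s_{k-1},s_{k-p})$ for $k\ge0$. Then $s_k=\#$ exactly when $p$ divides $k$.

For $r\ge0$, call $(s_{(r-1)p},\dots,s_{rp-1})$ block $r$. The recurrence adds one to the preceding block, with the separator supplying the first carry. Hence block $r$ consists of $\#$ followed by the base-$q$ digits of $r\bmod q^{p-1}$, least significant first, with $q$ read as $0$. Let $T^*=p(q^{p-1}-1)$.

*The scene.* States and inputs consist of $p+1$ cells $x^0,\dots,x^p$ and $u^0,\dots,u^p$, each in $\mathbb R^{\mathcal S}$. Let $B=I$. Let $A$ be the cyclic shift with $(Ax)^0=x^p$ and $(Ax)^j=x^{j-1}$ for $j\ge1$. Define
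$$\mathcal U=\{u:\ \|u^0\|_\infty\le1+\rho,\quad \|u^j\|_\infty\le\rho\text{ for }j\ge1\},$$
$$\mathcal X_s=\{x\in[-\rho,1+\rho]^n:\ x^0_s\ge1-\rho,\quad x^1_i+x^p_{i'}\le1+2\rho\text{ whenever }f(i,i')\ne s\}.$$
Use the $\ell_\infty$ norm, $\nu=1$ and $F_0=-A$. Then $\Gamma=1+2\rho=(p+8)\rho$, so $\delta=\Gamma/(p+9)<\rho$. Let $D=\eta I$, where $\kappa\eta=\rho-\delta$.

For $k\ge0$, let $\bar x_k$ have the standard basis vector $e_{s_{k-j}}$ in cell $j$. Take $\mathcal G=\mathcal P^{\rm BALL}(\bar x_{T^*},\rho)$ and the query $b=(\bar x_0,\eta^2I)$.

*The query has margin $\delta$.* Use $\bar u_k=\bar x_{k+1}-A\bar x_k$ and $K_k=-A$. The belief at time $k$ is then $(\bar x_k,\eta^2I)$, which lies in $\mathcal G$ at time $T^*$.

Cell $0$ of $\bar u_k$ has entries in $\{-1,0,1\}$, and its other cells vanish. If $f(i,i')\ne s_k$, then $(i,i')\ne(s_{k-1},s_{k-p})$, so $(\bar x_k^1)_i+(\bar x_k^p)_{i'}\le1$. It follows that the $\ell_\infty$ ball of radius $\rho$ about $(\bar x_k,\bar u_k)$ lies in $\mathcal Z_{s_k}$. The ellipsoid $\mathcal E(z_k)$ lies within distance $\kappa\eta=\rho-\delta$ of this point. Hence $b\in\mathrm{BRS}^\delta_{T^*}$.

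*Every safe plan is long.* Suppose that $b\xrightarrow{\sigma,0}\mathcal G$ with $|\sigma|=T$, and put $\sigma_k=s_k$ for $-p\le k<0$. For $0\le k<T$, the means satisfy
$$\mu_{k+1}=A\mu_k+\mathbb Eu_k,\qquad \mathbb Eu_k\in\mathcal U,\qquad \mu_k\in\mathcal X_{\sigma_k}.$$
We claim that
$$(\mu_k^j)_{\sigma_{k-j}}\ge1-(j+1)\rho\qquad(0\le k\le T,\ 1\le j\le p).\tag{9}$$
If $k\ge j$, this coordinate was at least $1-\rho$ in cell $0$ at time $k-j$. If $k<j$, it equaled $1$ in cell $j-k$ at time $0$. In both cases it has since been shifted at most $j$ times, losing at most $\rho$ each time. This proves (9).

Suppose that $f(\sigma_{k-1},\sigma_{k-p})\ne\sigma_k$ for some $0\le k<T$. Then (9) and $\mu_k\in\mathcal X_{\sigma_k}$ give
$$2-(p+3)\rho\le1+2\rho .$$
This is false because $(p+5)\rho<1$. Therefore $\sigma_k=s_k$ for all $k<T$.

At time $T$, (9) gives $(\mu_T^j)_{s_{T-j}}\ge1-(p+1)\rho>\rho$, while $\|\mu_T-\bar x_{T^*}\|_2\le\rho$. The corresponding coordinate of $\bar x_{T^*}$ must be nonzero, so $s_{T-j}=s_{T^*-j}$ for $1\le j\le p$. The case $j=p$ gives $s_{T-p}=\#$, so $T=rp$ for an integer $r\ge0$. The other cases give $r\equiv q^{p-1}-1\pmod{q^{p-1}}$. Thus $T\ge T^*$.

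A BRT with $V$ nodes has depth at most $V-1$, so its plans have length at most $VN$. Covering $b$ requires $V\ge T^*/N$, which is the stated bound. ∎

**Proof of Theorem V.1.** (a) Let $v_{\alpha\omega}$ be a node with $|\alpha|=N$. A plan witnessing $b\in v_{\alpha\omega}$ reaches a belief in $v_\omega$ after $N$ steps. So $\mathcal T_h$ is a BRT, with $\tau(v_\omega)=|\omega|$.

Every route of length at most $T\le hN$ factors as $\beta\omega$ with $|\beta|\le N$ and $|\omega|\in\{0,N,\dots,(h-1)N\}$. A safe plan to the goal along this route enters $v_\omega$ after $|\beta|$ steps. Hence $\mathrm{BRS}^0_T\subseteq\mathrm{Cover}_T(\mathcal T_h)$. The remaining inclusions are (5).

(b) The region has nonempty interior, so $\Gamma>0$. Put $g=(\delta_0-\delta)/\Gamma$. Let $J\ge1$ be the least integer with $(1+g)^J\ge\delta_0/\delta$, and let $M=J-1+\nu$. Since
$$\frac1{\ln(1+g)}\le1+\frac1g\le1+\frac{2\Gamma}{\delta_0},$$
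we have $M\le hN$. By part (a), it suffices to show that $\mathrm{BRS}^\delta_\infty\subseteq\mathrm{BRS}^0_M$.

Let $b\in\mathrm{BRS}^\delta_\infty$. If its plan has at most $M$ steps, we are done. Otherwise, $b$ can follow the unique route of length $M$ with margin $\delta$. Repeating the one-step policy for $b^*$ follows the same route with margin $\delta_0$. Indeed, the mean is preserved and the covariance stays dominated by that of $b^*$, so this second plan also ends in $\mathcal G$.

It remains to choose weights for Lemma IV.1 with $\delta'=\delta_0$. Let $\hat\lambda_s=(\delta/\Gamma)(1+g)^s$. Summing the geometric series gives
$$\delta+(\delta_0-\delta)\sum_{s=0}^k\hat\lambda_s=\delta(1+g)^{k+1}.\tag{10}$$
The partial sums therefore first reach $1$ at $k=J-1$. Take $\lambda_s=\hat\lambda_s$ for $s<J-1$, and choose $\lambda_{J-1}\in(0,\hat\lambda_{J-1}]$ so that the weights sum to one.

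For $k<J-1$, the left side of (7) is $\delta(1+g)^k$. By (10), the right side is $\delta(1+g)^{k+1}$. For $k\ge J-1$, the left side is at most $\delta(1+g)^{J-1}<\delta_0$, and the right side equals $\delta_0$. So (7) holds, and Lemma IV.1 gives $b\in\mathrm{BRS}^0_M$. ∎

## References

[1] A. Rose, N. Aggarwal, C. Jewison, and J. P. How, "Efficient probabilistic planning with maximum-coverage distributionally robust backward reachable trees," arXiv:2510.04807, 2025.

[2] N. Aggarwal and J. P. How, "SDP synthesis of maximum coverage trees for probabilistic planning under control constraints," arXiv:2403.14605, 2024.

[3] N. Aggarwal and J. P. How, "SDP synthesis of distributionally robust backward reachable trees for probabilistic planning," arXiv:2409.09059, 2024.

[4] A. Rose, C. Jewison, and J. P. How, "PRISM: Efficient and locally optimal probabilistic planning with reachability guarantees," arXiv:2606.26413, 2026.

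[5] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *Int. J. Robotics Research*, vol. 29, no. 8, 2010.

[6] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, no. 5, 1993.

[7] T. Marcucci, J. Umenberger, P. A. Parrilo, and R. Tedrake, "Shortest paths in graphs of convex sets," arXiv:2101.11565, 2021.

[8] S. Morozov et al., "Mixed discrete and continuous planning using shortest walks in graphs of convex sets," arXiv:2507.10878, 2025.

[9] K. Okamoto, M. Goldshtein, and P. Tsiotras, "Optimal covariance control for stochastic systems under chance constraints," *IEEE Control Systems Letters*, vol. 2, no. 2, 2018.

[10] K. Okamoto and P. Tsiotras, "Optimal stochastic vehicle path planning using covariance steering," *IEEE Robotics and Automation Letters*, vol. 4, no. 3, 2019.

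[11] N. Kumagai and K. Oguri, "On the optimality of Markovian policies for chance-constrained covariance steering," arXiv:2608.22589, 2026.

[12] T. Moor and J. Raisch, "Supervisory control of hybrid systems within a behavioural framework," *Systems & Control Letters*, vol. 38, 1999.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

[14] M. Cwikel and P.-O. Gutman, "Convergence of an algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Automatic Control*, vol. 31, no. 5, 1986.

[15] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726, 2022.
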